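# Exact low-brightness minimax risk for Gaussian photon coincidences of every order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the coincidence rate $\langle n_1\cdots n_m\rangle$ of an unknown centered $m$-mode Gaussian state under squared relative loss. The order $m\ge2$ is fixed, every mode has occupation at least $a$, and $a$ tends to zero. For the single-mode quartic energy, Schubr found a critical budget of order $a^{-2}$, an exact risk curve, and a constant-factor advantage over heterodyne. We determine how far these conclusions extend to higher orders. The copy cost has order $a^{-\lfloor m/2\rfloor-1}$ for collective measurements, $a^{-m}$ for photon counting in the given modes, and $a^{-2\lceil m/2\rceil}$ for heterodyne. No Wigner-positive measurement improves the last order. The three orders agree only at $m=2$. The risk curve persists: uniformly in the number $N$ of copies, the collective minimax risk is asymptotic to $(1+2\sqrt{\kappa_mNa^{\lfloor m/2\rfloor+1}})^{-2}$. The constant $\kappa_m$ solves a finite-dimensional extremal problem for harmonic products of linear forms, and we show that $\kappa_2=1$ and $\kappa_4=3$. A two-mode squeezer followed by a Fourier interferometer supplies the example behind the collective and heterodyne exponents.

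**Keywords.** Gaussian quantum states; photon coincidences; minimax estimation; relative loss; hafnians.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

For $m$ optical modes with photon numbers $n_k=b_k^\dagger b_k$, the coincidence rate

$$G=\langle n_1\cdots n_m\rangle$$

is the basic intensity correlation of order $m$. The quartic energy $\langle(b^\dagger)^2b^2\rangle$ of one mode is four times the twofold rate behind a balanced beam splitter. Schubr [7] solved its minimax problem over centered Gaussian states of occupation at least $a$. With $N$ copies and $a\to0$, the collective relative risk follows the curve

$$\rho(\lambda)=\frac1{(1+2\sqrt\lambda)^2}\tag{1}$$

at $\lambda=Na^2$. At high accuracy, heterodyne needs sixteen times as many copies. Which of these features belong to Gaussian light in general, and which are special to second order?

We show that the curve extends to every fixed $m$, but the budget and the constant-factor comparison do not. The copy cost is $a^{-e}$, with the following exponents.

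| measurement | $e$ | $m=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| collective | $\lfloor m/2\rfloor+1$ | 2 | 2 | 3 | 3 | 4 |
| direct counting | $m$ | 2 | 3 | 4 | 5 | 6 |
| heterodyne, or best Wigner-positive | $2\lceil m/2\rceil$ | 2 | 4 | 4 | 6 | 6 |

The obstruction is interference. Put modes $c_0,c_1$ in a two-mode squeezed vacuum with occupation $ma/2$ in each, and leave $c_2,\dots,c_{m-1}$ empty. Let $b_k=m^{-1/2}\sum_r\omega^{kr}c_r$, where $\omega=e^{2\pi i/m}$. Each output has occupation $a$, and the identity

$$\prod_{k=1}^m(c_0+\omega^kc_1)=c_0^m-(-c_1)^m\tag{2}$$

gives $G=2^{1-m}m!\,a^m$. Thus all $m$ ports fire only when at least $m$ pairs are emitted, although $\lceil m/2\rceil$ pairs contain enough photons. A very small perturbation spoils the cancellation and changes $G$ by a constant factor.

Our proof splits $G$ into squared norms of Wick components. The hardest states are those at which a product of linear forms is harmonic, so that all components but one vanish. Squeezing away from such a state gives the collective lower bound. Separate unbiased measurements of the components attain it over the whole unbounded family.

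**Relation to earlier work.** The curve (1), the affine rule that equalizes the risk, and the use of a small pilot for the offset come from [7]. That paper attributes the quartic order theorem to [8]. The contributions here are the exponents, the harmonic extremal problem, and the exact risk at all orders. Wang and Zhou [11] show that Gaussian measurements of weak thermal sources lose one power of the brightness. The loss found here has an exponent that is unbounded in $m$. Chen et al. [2] separate Wigner-positive from general measurements in trace-distance tomography, where the gap grows with the number of modes. We know of no earlier minimax rates for the coincidence problem with $m\ge3$.

Several ingredients are standard. Hafnian formulas for Gaussian photon-number moments appear in [1]. Identity (2) underlies NOON-state projection [9] and is related to the suppression laws for Fourier multiports [10]. Our unbiased observables are quantum U-statistics [4], and Lemma 3.1 is a form of the van Trees argument [3].

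## 2 Experiment and main results

Fix $m\ge2$ and put

$$p=\lfloor m/2\rfloor,\qquad q=\lceil m/2\rceil.$$

A centered Gaussian state is determined by $T_{kl}=\langle b_l^\dagger b_k\rangle$ and $C_{kl}=\langle b_kb_l\rangle$. We allow every physical pair $(T,C)$ whose occupations $t_k=T_{kk}$ are at least a known number $a\in(0,1]$. For $N$ independent copies, define

$$R_Q(N,a)=\inf_Y\ \sup_{\min_kt_k\ge a}\ \mathbb E\,(Y/G-1)^2,$$

where $Y$ is the real outcome of any collective POVM. No unbiasedness is required.

We consider three restrictions, each followed by arbitrary processing.

- $R_D$ is the risk when $n_1,\dots,n_m$ are counted on each copy.
- $R_H$ is the risk for standard heterodyne on each copy. Its record $Z$ is centered Gaussian, with $\mathbb EZZ^*=T+I$ and $\mathbb EZZ^{\mathsf T}=C$.
- $R_W$ is the risk for POVMs on all $N$ copies whose elements have nonnegative Wigner functions. Their outcomes are randomized functions of a sample from the Wigner distribution of the copies. This class contains all adaptive and collective protocols built from Gaussian operations and homodyne detection [6].

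Then $R_Q\le R_W\le R_H$, and the decision $Y=0$ bounds all four risks by one. Implied constants may depend on $m$, but not on $N$, $a$ or the state.

**Theorem 2.1** (Copy exponents)**.** *For each $m\ge2$ there is $a_0>0$ such that, for $a\le a_0$ and all $N\ge1$,*

$$R_Q\asymp\frac1{1+Na^{p+1}},\qquad R_D\asymp\frac1{1+Na^m},\qquad R_W\asymp R_H\asymp\frac1{1+Na^{2q}}.$$

**Theorem 2.2** (Exact collective risk)**.** *Fix $m\ge2$. The constant $\kappa_m$ defined in (12) is finite and positive, and*

$$\lim_{a\to0}\ \sup_{N\ge1}\left|\frac{R_Q(N,a)}{\rho(\kappa_mNa^{p+1})}-1\right|=0.$$

*Moreover, $\kappa_2=1$ and $\kappa_4=3$.*

**Theorem 2.3** (Sharp heterodyne constant)**.** *Fix $m\ge3$. The constant $\eta_m$ defined in (12) is finite and positive. If $a\to0$ and $Na^{2q}\to\infty$, then*

$$Na^{2q}R_H\longrightarrow\eta_m,\qquad \liminf Na^{2q}R_W\ge\eta_m/4.$$

*Moreover, $\eta_3=1/9$.*

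### 2.1 The attaining procedure

For $0\le j\le p$, define the polynomial

$$g_j(T,C)=\sum_{|I|=|I'|=2j}\operatorname{haf}C_I\ \overline{\operatorname{haf}C_{I'}}\ \operatorname{per}T_{I^c,I'^c},\tag{3}$$

where $I,I'\subseteq\{1,\dots,m\}$. The hafnian sums the products of entries over all perfect matchings. Empty hafnians and permanents equal one. With $G_j=g_j(T,C)$, Wick's formula reads $G=\sum_jG_j$.

The variables $T_{kl},C_{kl},\overline{C_{kl}}$ are the means of $b_l^\dagger b_k$, $b_kb_l$, $b_k^\dagger b_l^\dagger$. Given $n\ge m$ copies, replace the $m$ factors of each monomial in (3) by these operators on distinct copies. Then average over all choices of the copies. The resulting symmetric operator conserves total photon number, so it defines a self-adjoint operator sector by sector. Gaussian states have finite photon-number moments of every order. Hence its spectral measurement gives an unbiased estimate $\widehat G_j$ of finite variance.

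Measure each of $\widehat G_0,\dots,\widehat G_{p-1}$ on its own batch of $\lceil N\sqrt a\rceil$ copies, and measure $\widehat G_p$ on the rest. Report

$$\widehat Y=\alpha\,\widehat G_p+(2-\alpha)\sum_{j<p}\widehat G_j,\qquad \alpha=\frac{2\sqrt A}{1+2\sqrt A},\qquad A=\kappa_mNa^{p+1}.\tag{4}$$

This rule attains Theorem 2.2 when $A$ stays away from zero. When $A\to0$, the zero decision suffices.

## 3 An information inequality for relative loss

All our lower bounds follow from one inequality.

**Lemma 3.1.** *Let $\psi_s$ be a $C^1$ curve of unit vectors on an open interval, with $4\|\psi_s'\|^2\le\mathcal I$. Let $f>0$ be $C^1$, and let $\varphi\ge0$ be Lipschitz with compact support. If a measurement of $\psi_s$ satisfies $\mathbb E_s(Y/f(s)-1)^2\le R$ on that support, then*

$$\Big|\int\varphi f'\,ds\Big|\le\sqrt R\int f\sqrt{(\varphi')^2+\mathcal I\varphi^2}\,ds.\tag{5}$$

*Proof.* Truncate $Y$ at the extreme values of $f$ on the support, which cannot increase the risk there. After a Naimark dilation, $Y$ is a bounded self-adjoint operator. Integrating the derivative of $\varphi\langle\psi,(Y-f)\psi\rangle$ gives

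$$\int\varphi f'\,ds=\int\Re\langle(Y-f)\psi,\ \varphi'\psi+2\varphi\psi'\rangle\,ds.$$

Apply Cauchy–Schwarz, using $\Re\langle\psi,\psi'\rangle=0$. □

For a classical model, take $\psi_s$ to be the square root of the density. Then $4\|\psi_s'\|^2$ is the Fisher information.

**Corollary 3.2.** *Consider a sequence of such problems whose targets converge in $C^1$ on compact subintervals to $f>0$. Suppose that on each compact subinterval the risk is eventually at most $R$, where $R$ and $\mathcal I$ may vary along the sequence.*

1. *If $f$ is not constant, then $\liminf(1+\mathcal I)R>0$.*
2. *If $\mathcal I\to\infty$, then $\liminf\mathcal IR\ge\sup(f'/f)^2$.*
3. *If $f$ is proportional to $1+s^2$ on $(0,\infty)$ and $\mathcal I\le4\mu^2$ for a fixed $\mu>0$, then $\liminf R\ge\rho(\mu^2)$.*

*Proof.* For the first claim, fix $\varphi$ with $\int\varphi f'\ne0$. For the second, pass to the limit in (5) and then concentrate $\varphi$ at a point.

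For the third, let $\varphi=s^\mu e^{-\mu s^2/2}$, a reparametrized form of the gamma weight in [7]. It satisfies

$$\sqrt{(\varphi')^2+4\mu^2\varphi^2}=\mu(s^{-1}+s)\varphi.$$

Use $(\varphi-\epsilon)_+$ in (5), take the limit along the sequence, and let $\epsilon\to0$. Under the probability density proportional to $\varphi/s$, the variable $s^2$ is gamma distributed with mean $1$ and variance $2/\mu$. Therefore

$$\liminf\sqrt R\ge\frac{2\,\mathbb Es^2}{\mu\,\mathbb E(1+s^2)^2}=\frac{2}{\mu(4+2/\mu)}=\frac1{1+2\mu}.\qquad\square$$

## 4 The harmonic boundary

### 4.1 Wick components

By Williamson's theorem, the state has a purification that is the vacuum of $2m$ suitably chosen modes. Use the Bargmann representation of those modes. The vacuum is the polynomial $1$, the monomials are orthogonal, and $\|z^\nu\|^2=\nu!$. There are $m\times2m$ matrices $U,L$ such that

$$\beta_k:=b_k/\sqrt{t_k}=\ell_k+a^{-1/2}(U\partial)_k,\qquad \ell_k=(Lz)_k.\tag{6}$$

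Put $\Gamma=LL^*$ and $S=UL^{\mathsf T}$. The moments and commutation relations give

$$\Gamma_{kl}=\frac{T_{kl}}{\sqrt{t_kt_l}},\qquad S_{kl}=\frac{\sqrt a\,C_{kl}}{\sqrt{t_kt_l}},\qquad UU^*=\operatorname{diag}(a/t_k)+a\Gamma.\tag{7}$$

Thus every admissible state, however bright, is represented in the compact set

$$\mathcal K_a=\{(U,L):\ \|\ell_k\|=1\text{ for all }k,\ \ S=S^{\mathsf T},\ \ \|U\|_{\rm op}^2\le1+ma\}.$$

Since $(U\partial)_k\ell_l=S_{kl}$, we have

$$\beta_1\cdots\beta_m1=\sum_{j=0}^pa^{-j/2}P_j,\qquad P_j=\sum_{|I|=2j}\operatorname{haf}S_I\prod_{k\notin I}\ell_k.$$

The $P_j$ have distinct degrees, and $\|P_j\|^2=g_j(\Gamma,S)$. This norm identity holds for any $L$ and any symmetric $S$. From now on, $g_j$ without arguments means $g_j(\Gamma,S)$. Then

$$g:=\frac G{t_1\cdots t_m}=\sum_{j=0}^pa^{-j}g_j,\qquad \frac{G_j}{t_1\cdots t_m}=a^{-j}g_j.\tag{8}$$

Multiplication by a unit linear form is a creation operator and cannot decrease a norm. Hence $g\ge g_0\ge1$; the last inequality is Marcus's permanent inequality [5].

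We will need the response to squeezing. Let $W$ be a complex symmetric matrix with $\|W\|_F^2=2$, so that $\chi_W=\frac12z^{\mathsf T}Wz$ is a unit vector. Consider the Gaussian vectors

$$\psi_\tau=\exp\!\big[\tfrac\tau2(z^{\mathsf T}Wz-\partial^{\mathsf T}\overline W\partial)\big]1.$$

This curve has unit speed, and its velocity is orthogonal to $\psi_\tau$. Keep the normalizing numbers $t_k$ in (6) fixed. In the Heisenberg picture,

$$\dot L=a^{-1/2}UW,\qquad \dot U=a^{1/2}L\overline W,\qquad \dot S=a^{-1/2}\big(UWU^{\mathsf T}+aL\overline WL^{\mathsf T}\big).\tag{9}$$

Write $\delta_WP_j$ for the derivative of $P_j$, as a function of $(L,S)$, in the direction $(UW,UWU^{\mathsf T})$. For bounded $U$ and $L$,

$$\dot P_j=a^{-1/2}\big(\delta_WP_j+O(a)\big).\tag{10}$$

### 4.2 Harmonic pairs

Define the compact set

$$\mathcal H=\{(U,L)\in\mathcal K_0:\ P_1=0\}.$$

If $\sum_lx_l\ell_l=0$, then $Sx=0$. Therefore $M(\ell_k,\ell_l)=S_{kl}$ defines a symmetric bilinear form on the span of the $\ell_k$. On polynomials in this span, let $\Delta$ be the homogeneous constant-coefficient second-order operator with $\Delta(\ell\ell')=M(\ell,\ell')$. Then

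$$P_0=\ell_1\cdots\ell_m,\qquad P_j=\Delta^jP_0/j!.$$

So $\mathcal H$ consists of the pairs for which $P_0$ is $\Delta$-harmonic. In particular, **all $P_j$ with $j\ge1$ vanish on $\mathcal H$.**

Define a number $\gamma$ and a Hermitian matrix $J$, both continuous in $(U,L)$, by

$$\gamma=\max_W\|\delta_WP_p\|^2,\qquad J_{lk}=\frac{\partial g_{q-1}}{\partial\Gamma_{kl}}.\tag{11}$$

The constants in the theorems are

$$\frac1{\kappa_m}=\max_{\mathcal H}\frac\gamma{g_0},\qquad \eta_m=\max_{\mathcal H}\frac{\|J\|_F^2}{g_0^2}.\tag{12}$$

The last Wick component has a simple form. For odd $m$, it is $P_p=\sum_kh_k\ell_k$, where $h_k$ is the hafnian of $S$ with index $k$ removed. For even $m$, it is $P_p=\operatorname{haf}S$. In that case let $H_{kl}$ be the hafnian with $k$ and $l$ removed, and put $H_{kk}=0$. Then $\delta_WP_p=\frac12\operatorname{tr}(U^{\mathsf T}HUW)$. On $\mathcal K_0$ this gives

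$$\gamma=\tfrac12\|U^{\mathsf T}HU\|_F^2\le\sum_{k<l}|H_{kl}|^2,\tag{13}$$

with equality if $UU^*=I$.

The following pair is the low-brightness limit of the example in the introduction.

**Lemma 4.1** (Fourier pair)**.** *Let*

$$S_{kl}=\frac{\omega^k+\omega^l}{\sqrt{2m}},\qquad U=(I_m,0),\qquad L=(S,0).$$

*This pair belongs to $\mathcal H$ and has $g_0=2^{1-m}m!$, $\gamma>0$ and $J\ne0$. Consequently $\kappa_m$ and $\eta_m$ are finite and positive.*

*Proof.* The forms $u=m^{-1/2}\sum_{l\le m}z_l$ and $v=m^{-1/2}\sum_{l\le m}\omega^lz_l$ are orthonormal, and

$$\ell_k=\frac{v+\omega^ku}{\sqrt2},\qquad P_0=2^{-m/2}\big(v^m-(-u)^m\big),\qquad \Delta=\sqrt{2/m}\ \partial_u\partial_v.$$

This proves membership in $\mathcal H$ and gives $g_0$.

The quotient $P_0/\ell_1$ contains every monomial of degree $m-1$ in $u,v$. Since $m-1\ge2(q-1)$, it follows that $\Delta^{q-1}(P_0/\ell_1)\ne0$. Differentiating (3) now gives

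$$J_{11}=\big\|\Delta^{q-1}(P_0/\ell_1)/(q-1)!\big\|^2>0.$$

For odd $m$ this says that $h_1\ne0$. Choose $\chi_W=z_1z_{m+1}$. Then $UWU^{\mathsf T}=0$ and $\delta_WP_p=h_1z_{m+1}$, so $\gamma>0$.

For even $m$, the entry $H_{kl}$ is a nonzero multiple of the coefficient of $(uv)^{p-1}$ in $P_0/(\ell_k\ell_l)$. Expanding two geometric series shows that this coefficient is a nonzero multiple of

$$\frac{\omega^{kp}-\omega^{lp}}{\omega^k-\omega^l}.$$

Since $\omega^p=-1$, it is nonzero when $k-l$ is odd. Equality in (13) gives $\gamma>0$. □

### 4.3 The collective lower bound

Every pair in $\mathcal H$ can be realized exactly at occupation $a$. Append the $m$ columns of $(I+a\Gamma-UU^*)^{1/2}$ to $U$, and append $m$ zero columns to $L$. Then $b=U\partial+\sqrt aLz$ satisfies the canonical commutation relations. The vacuum restricts to a centered Gaussian state of these modes, with

$$T=a\Gamma,\qquad C=\sqrt a\,S.\tag{14}$$

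Choose a pair attaining $\kappa_m$ and a matrix $W$ attaining $\gamma$. Extend $W$ by zero on the new coordinates. Follow the curve $\psi_\tau$ with

$$\tau=s\sqrt{\kappa_ma^{p+1}}.$$

For $N$ copies of this purification, $\mathcal I=4\kappa_mNa^{p+1}=4A$.

On a bounded interval of $s$, (9) shows that $(U,L)$ moves by $O(a^{p/2})$. By (10),

$$\frac{dP_j}{ds}=\sqrt{\kappa_m}\,a^{p/2}\big(\delta_WP_j+o(1)\big),$$

where $\delta_WP_j$ is evaluated at the initial pair. At $s=0$ we have $P_j=0$ for $j\ge1$. Hence $a^{-j/2}P_j\to0$ for $1\le j<p$, while $a^{-p/2}P_p\to\sqrt{\kappa_m}\,s\,\delta_WP_p$. Both limits hold in $C^1$. It follows that

$$G/a^m\longrightarrow g_0+\kappa_m\gamma s^2=g_0(1+s^2)$$

in $C^1$ on bounded intervals.

The occupations along this curve are $a(1+o(1))$. To respect the floor, carry out the construction with $(1+\epsilon)a$ in place of $a$. This multiplies $\mathcal I$ by $(1+\epsilon)^{p+1}$, and $\epsilon>0$ is arbitrary.

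Given $a\to0$ and any $N$, pass to a subsequence with $A\to A_\infty\in[0,\infty]$. If $A_\infty<\infty$, Corollary 3.2(3) gives $\liminf R_Q\ge\rho(\mu^2)$ for every $\mu^2>A_\infty$. If $A_\infty=\infty$, Corollary 3.2(2) at $s=1$ gives $\liminf4AR_Q\ge1$. In all cases,

$$\liminf R_Q/\rho(A)\ge1.\tag{15}$$

### 4.4 The constants at low orders

For $m=2$, (13) gives $\gamma\le1\le g_0$. The Fourier pair attains both equalities, so $\kappa_2=1$.

Put $\Sigma=\sum_{k<l}|S_{kl}|^2$. For $m=3$, we have $J_{lk}=h_k\overline{h_l}$ and hence $\|J\|_F=\Sigma$. For $m=4$, (13) gives $\gamma\le\Sigma$, with equality at the Fourier pair. The next lemma therefore proves $\eta_3=1/9$ and $\kappa_4=3$.

**Lemma 4.2.** *For $m\in\{3,4\}$, every harmonic pair satisfies $g_0\ge3\Sigma$, whatever the number of columns of $U$ and $L$. The Fourier pair gives equality.*

*Proof.* The Fourier values of $(g_0,\Sigma)$ are $(3/2,1/2)$ and $(3,1)$. For the inequality, assume $\Sigma>0$.

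*Span of dimension at most two.* Suppose $M$ has rank one. Then $\Delta$ is the square of a directional derivative, and $P_0$ has degree at most one in that direction. All but at most one of the $\ell_k$ then lie in the radical of $M$, which forces $\Sigma=0$. So $M$ has rank two.

In an isotropic basis $u,v$, the operator $\Delta$ is proportional to $\partial_u\partial_v$. Thus $P_0$ is a combination of $u^m$ and $v^m$. Both terms occur, since otherwise $S=0$. After rescaling the basis and reordering, $\ell_k$ is proportional to $u-\omega^kv$. Therefore

$$|S_{kl}|^2=|S_{kk}|\,|S_{ll}|\cos^2\frac{\pi(k-l)}m,\qquad \Sigma\le\frac{m-2}4\sum_k|S_{kk}|^2.$$

Also $2\Sigma+\sum_k|S_{kk}|^2=\|UL^{\mathsf T}\|_F^2\le m$. Together these give $\Sigma\le(m-2)/2$.

Scale $u$ and $v$ together so that $\|u\|^2+\|v\|^2=2$. Put $\zeta=\langle u,v\rangle$, so that $|\zeta|<1$. Then

$$g_0=\frac{\|u^m-v^m\|^2}{\prod_k\|u-\omega^kv\|^2}\ge2^{1-m}m!\,\frac{1-\Re\zeta^m}{\prod_k(1-\Re\,\omega^k\zeta)}.$$

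For $m=3$, the last denominator is $1-\frac34|\zeta|^2-\frac14\Re\zeta^3$, which is at most $1-\Re\zeta^3$. For $m=4$, write $\zeta=x+iy$. The denominator is then

$$1-|\zeta|^2+x^2y^2\le1-|\zeta|^4+8x^2y^2=1-\Re\zeta^4.$$

In both cases $g_0\ge2^{1-m}m!=3(m-2)/2\ge3\Sigma$.

*Span of dimension at least three.* For $m=3$, the forms are independent, so $P_1=0$ forces $\Sigma=0$. This completes the case $m=3$.

Let $m=4$. Suppose first that one form, say $\ell_4$, lies outside the span of the others. With $P=\ell_1\ell_2\ell_3$,

$$0=P_1=\ell_4\,\Delta P+(U\partial)_4P.$$

Both $\Delta P$ and $(U\partial)_4P$ are polynomials in $\ell_1,\ell_2,\ell_3$, so both vanish. A product of nonzero linear forms is constant along a direction only if each factor is. Thus $S_{k4}=0$ for $k\le3$. Since $g_0\ge\|P\|^2$, the case $m=3$ applied to the first three rows gives the claim.

Otherwise the four forms satisfy exactly one linear relation, and all its coefficients are nonzero. The six products $\ell_k\ell_l$ with $k<l$ are then linearly independent. So $P_1=0$ again forces $\Sigma=0$. □

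## 5 Uniform attainment over the unbounded family

### 5.1 Variances of the components

Let $X_i$ be one-copy operators or random variables with means $\theta_i$. Let $f(\theta)$ be a real-valued polynomial, and let $\widehat f$ be its average over distinct copies, as in Section 2.1. Put

$$D_rf=\sum_{i_1,\dots,i_r}\partial_{i_1}\cdots\partial_{i_r}f(\theta)\,(X_{i_1}-\theta_{i_1})\otimes\cdots\otimes(X_{i_r}-\theta_{i_r}).$$

Expand each factor of $\widehat f$ about its mean. On $n$ copies, each set of $r$ copies contributes $D_rf$ with coefficient $(n-r)!/n!$. Distinct sets give orthogonal terms, because some copy then carries exactly one centered factor. This yields Hoeffding's formula

$$\operatorname{Var}\widehat f=\sum_{r=1}^{\deg f}\frac{(n-r)!}{r!\,n!}\,\|D_rf\|^2.\tag{16}$$

In the quantum case the norm is that of the vector $(D_rf)1^{\otimes r}$. In the classical case it is the $L^2$ norm.

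By homogeneity, $\widehat G_j=t_1\cdots t_m\,a^{-j}\widehat g_j$. Here $\widehat g_j$ is built from $\beta_l^\dagger\beta_k$, $\sqrt a\,\beta_k\beta_l$ and $\sqrt a\,\beta_k^\dagger\beta_l^\dagger$. This normalization serves only the analysis; the measurement does not use the $t_k$.

**Lemma 5.1.** *If $n\ge m$ and $na\ge1$, then uniformly over admissible states,*

$$\operatorname{Var}\widehat g_j\lesssim\frac{g_j}{na}+\frac1{(na)^2},\qquad \operatorname{Var}\widehat g_p\le\frac{(\gamma+O(a))\,g_p}{na}+O\!\left(\frac{g_p+a^2}{(na)^2}\right).$$

*Proof.* Put $w_k=(\overline Uz)_k$. The centered operators for $\Gamma_{kl}$, $S_{kl}$ and $\overline{S_{kl}}$ send the vacuum to

$$a^{-1/2}w_l\ell_k,\qquad a^{1/2}\ell_k\ell_l,\qquad a^{-1/2}w_kw_l,\tag{17}$$

respectively. Compactness of $\mathcal K_1$ gives $\|D_rg_j\|\lesssim a^{-r/2}$.

For $r=1$, compute the derivative of $g_j$ along $\psi_\tau$ at $\tau=0$ in two ways:

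$$2\Re\langle\chi_W,(D_1g_j)1\rangle=\dot g_j=2\Re\langle P_j,\dot P_j\rangle.$$

By (17), $(D_1g_j)1$ is a homogeneous quadratic polynomial. We may therefore choose $\chi_W$ in its direction. Equation (10) then gives

$$\|D_1g_j\|^2\lesssim g_j/a,\qquad \|D_1g_p\|^2\le(\gamma+O(a))\,g_p/a.$$

The first assertion follows from (16).

For the second, it is enough to prove

$$\|D_rg_p\|\lesssim a^{-r/2}(\sqrt{g_p}+a).\tag{18}$$

By (17), every term containing a derivative in some $S_{kl}$ is $O(a^{1-r/2})$. Consider the other terms, whose derivatives involve only $\overline S$ and $\Gamma$.

For even $m$, we have $g_p=|\operatorname{haf}S|^2$, and these terms retain the factor $\operatorname{haf}S=P_p$. For odd $m$, we have $g_p=\sum_{k,l}h_k\overline{h_l}\Gamma_{kl}$. If $\Gamma_{kl}$ is not differentiated, the sum over $k$ gives $\langle\ell_l,P_p\rangle$. If it is differentiated, the sum gives $a^{-1/2}w_lP_p$. In every case these terms are $O(a^{-r/2}\|P_p\|)$, which proves (18). □

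### 5.2 Combining the components

The maxima over $\mathcal H$ control all states, because $g$ is large away from $\mathcal H$.

**Lemma 5.2.** *Uniformly on $\mathcal K_a$ as $a\to0$,*

$$\gamma\le g_0/\kappa_m+o(1)\,g,\qquad \|J\|_F\le\sqrt{\eta_m}\,g_0+o(1)\,g.$$

*Proof.* Suppose one inequality fails along a sequence, by at least a fixed positive multiple of $g$. Pass to a subsequence converging to a point of $\mathcal K_0$. If $g_1>0$ there, then $g\ge g_1/a\to\infty$, while the left side stays bounded. If $g_1=0$, the point belongs to $\mathcal H$, and (12) applies. Either case is a contradiction. □

Write $\lambda=Na^{p+1}$, and suppose that $\lambda$ stays away from zero. Split $g=B+x$, where

$$B=\sum_{j<p}a^{-j}g_j\ge g_0,\qquad x=a^{-p}g_p.$$

Let $\widehat B$ and $\widehat x$ be the corresponding independent estimates in (4).

Each pilot batch has size $n\ge N\sqrt a$. Hence $na\to\infty$, and $a^{-j}/(na)\le\sqrt a/\lambda$ for $j<p$. The main batch has size $N(1-o(1))$. Lemmas 5.1 and 5.2 now give, uniformly over the state family,

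$$\operatorname{Var}\widehat B=\frac{o(1)\,g^2}\lambda,\qquad \operatorname{Var}\widehat x\le\frac{\gamma x+o(1)\,g^2}\lambda\le\frac{Bx}A+\frac{o(1)\,g^2}\lambda.$$

The normalized bias of (4) is $(1-\alpha)(B-x)$. Since $\alpha^2/A=4(1-\alpha)^2$,

$$\mathbb E(\widehat Y/G-1)^2\le(1-\alpha)^2\,\frac{4Bx+(B-x)^2}{(B+x)^2}+\frac{o(1)}\lambda=(1+o(1))\,\rho(A).$$

If $\lambda\to0$, use $R_Q\le1$ instead. Together with (15), this proves $R_Q/\rho(A)\to1$ along every sequence with $a\to0$. Theorem 2.2 follows, as does the collective part of Theorem 2.1.

## 6 Heterodyne, Wigner positivity and direct counting

### 6.1 The heterodyne upper bound

Form the unbiased U-statistic $\widehat G$ from $Z_k\overline{Z_l}-\delta_{kl}$, $Z_kZ_l$ and $\overline{Z_kZ_l}$. Put $V_k=\sqrt{a/t_k}\,Z_k$. By (7),

$$\mathbb EVV^*=UU^*,\qquad \mathbb EVV^{\mathsf T}=\sqrt a\,S.$$

The normalized statistic for $\Gamma_{kl}$ is $a^{-1}V_k\overline{V_l}$ up to an additive constant, so its fluctuation is $O(a^{-1})$. The statistics for $S_{kl}$ and its conjugate have fluctuation $O(a^{-1/2})$.

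Let $r\ge2$. In (8), the terms with $j\le q-1$ contribute $O(a^{1-q-r})$ to $\|D_rg\|$. A term with $j=q$ occurs only for even $m$. It does not depend on $\Gamma$, and it contributes $O(a^{-q-r/2})$. Both bounds are $O(a^{-qr})$.

For $r=1$, the derivatives of $g_j=\|P_j\|^2$ in $S$ and $\overline S$ are $O(\sqrt{g_j})=O(a^{j/2}\sqrt g)$. Hence, with errors measured in $L^2$,

$$D_1g=a^{-q}\big(V^*JV-\mathbb EV^*JV\big)+O(a^{1-q})+O\big(a^{-(p+1)/2}\sqrt g\big).$$

Wick's formula gives

$$\operatorname{Var}(V^*JV)=\operatorname{tr}\big[(JUU^*)^2\big]+O(a)\le\|J\|_F^2+O(a).$$

Since $(p+1)/2\le q$, we obtain $\|D_1g\|\lesssim a^{-q}g$. By (16),

$$\operatorname{Var}\widehat G/G^2\lesssim(Na^{2q})^{-1}$$

when $Na^{2q}\ge1$ and $N\ge m$. This is the upper bound on $R_H$ in Theorem 2.1.

For $m\ge3$ we have $(p+1)/2<q$. Lemma 5.2 then improves the first-order bound to $a^{2q}\|D_1g\|^2/g^2\le\eta_m+o(1)$. The terms with $r\ge2$ add $O((Na^{2q})^{-2})$ to the relative variance. Thus $\limsup Na^{2q}R_H\le\eta_m$ in the regime of Theorem 2.3.

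### 6.2 The Wigner-positive lower bound

Let $m\ge3$, and choose a harmonic pair attaining $\eta_m$. At fixed $S$, the polynomial $g_{q-1}$ is nonnegative on positive semidefinite matrices. It vanishes at $\Gamma$, because $q-1\ge1$. Its derivative in every positive semidefinite direction is therefore nonnegative, so $J\succeq0$.

Apply a random circular Gaussian displacement to the state (14). This produces the admissible family

$$T=a\Gamma+s\,a^qJ,\qquad C=\sqrt a\,S,\qquad 0<s<1.$$

All $g_j$ with $j\ge1$ vanish at $s=0$. For even $m$, the component $g_q$ stays zero. Consequently

$$\frac G{a^m}=\sum_ja^{-j}g_j(\Gamma+sa^{q-1}J,S)\longrightarrow g_0+s\|J\|_F^2$$

in $C^1$ as $a\to0$.

The heterodyne covariance tends to $I$ and its anomalous part tends to zero. The Fisher information of $N$ records is therefore

$$(1+o(1))\,Na^{2q}\|J\|_F^2,$$

uniformly in $s$. The Wigner covariance tends to $I/2$, so the information in $N$ Wigner samples is asymptotically four times as large.

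Corollary 3.2(1) gives $R_W\gtrsim(1+Na^{2q})^{-1}$. Corollary 3.2(2), with $s\downarrow0$, gives the constants $\eta_m$ and $\eta_m/4$. This completes Theorem 2.3.

For $m=2$, use $T=a(1+s)I$ and $C=0$. Then $G/a^2=(1+s)^2$, and the Wigner information is $O(Na^2)$. Corollary 3.2(1) gives the required order.

### 6.3 Direct counting

The polynomial $\beta_1\cdots\beta_m1$ has degree at most $m$ and squared norm $g$. On polynomials of degree at most $2m$, each $\beta_k^\dagger$ has norm $O(a^{-1/2})$. Therefore

$$\langle(n_1\cdots n_m)^2\rangle\lesssim(t_1\cdots t_m)^2a^{-m}g\le a^{-m}G^2.$$

The sample mean of $n_1\cdots n_m$ thus has relative risk $O((Na^m)^{-1})$.

For the lower bound, let $\Pi$ be the cyclic shift on $\mathbb C^m$ and take

$$C=0,\qquad T=a\Big[I+\tfrac14\big(e^{is/m}\Pi+e^{-is/m}\Pi^{-1}\big)\Big],\qquad 0<s<\pi.$$

The diagonal entries equal $a$, and the eigenvalues lie in $[a/2,3a/2]$. In a determinant or permanent, the phase survives only in the two terms that wind around the whole cycle. Hence the proper principal minors do not depend on $s$, and $\partial_s\det T=O(a^m)$. Likewise,

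$$G/a^m=\operatorname{per}(T/a)=\text{const}+2\cdot4^{-m}\cos s.$$

The count distribution $\pi_s(\nu)$, for $\nu\in\mathbb Z_{\ge0}^m$, is a Poisson mixture over a circular Gaussian amplitude of covariance $T$. That amplitude has density at least $(3\pi a/2)^{-m}e^{-2|z|^2/a}$. Integration gives

$$\pi_s(\nu)\gtrsim(a/3)^{|\nu|}.$$

The generating function of the counts is

$$\Phi_s(y)=\det\big(I+\operatorname{diag}(1-y_k)\,T\big)^{-1}.$$

If $a\le1/12$ and $|y_k|\le1/(4a)$, then $\|\operatorname{diag}(1-y_k)T\|_{\rm op}\le1/2$. Expanding the determinant in principal minors shows that

$$|\partial_s\Phi_s(y)|\lesssim a^m\prod_k|1-y_k|.$$

Cauchy's estimates at radii $1$ and $1/(4a)$ give $|\partial_s\pi_s(\nu)|\lesssim\min\{a^m,(4a)^{|\nu|}\}$. For small $a$, the one-copy information is therefore

$$\sum_\nu\frac{(\partial_s\pi_s(\nu))^2}{\pi_s(\nu)}\lesssim\sum_{|\nu|\le m}a^{2m-|\nu|}+\sum_{|\nu|>m}(48a)^{|\nu|}\lesssim a^m.$$

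These bounds are uniform in $s$, so they also show that $\sqrt{\pi_s}$ is $C^1$ in $\ell^2$. Corollary 3.2(1) gives $R_D\gtrsim(1+Na^m)^{-1}$. Theorem 2.1 is proved.

## 7 Consequences and limits

The budget $a^{-2}$ found in [7] suffices for threefold coincidences. For $m\ge4$, every procedure with that budget has worst-case risk at least $1-o(1)$, the risk of ignoring the data. For $m=4$ the minimax risk is asymptotic to $(1+2\sqrt{3Na^3})^{-2}$.

The factor sixteen has no finite counterpart at higher orders. For fixed $m\ge3$, as $a\to0$ and $Na^{2q}\to\infty$,

$$R_H/R_Q\sim4\kappa_m\eta_m\,a^{-(2\lceil m/2\rceil-\lfloor m/2\rfloor-1)}.$$

In this regime, replacing heterodyne by any Wigner-positive measurement gains at most an asymptotic factor four.

The growth of the collective and heterodyne exponents requires nonclassical light. If the state is a mixture of coherent states, then $|C_{kl}|^2\le t_kt_l$. In that case $g\ge1$ is a fixed polynomial in the bounded variables $\Gamma$ and $S/\sqrt a$, whose heterodyne fluctuations are $O(a^{-1})$. Formula (16) then gives a copy cost of $O(a^{-2})$ at every fixed order.

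All results concern centered states and fixed $m$. The extremal problems (12) have been evaluated only for $\kappa_2$, $\kappa_4$ and $\eta_3$. The lower bound on $R_D$ allows no optics before the counters. We have not determined the best risk for general non-Gaussian measurements on single copies.

## References

[1] Y. Cardin and N. Quesada, *Photon-number moments and cumulants of Gaussian states*, Quantum **8** (2024), 1521.

[2] S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen and J. Preskill, *What resources are needed for optimal learning of bosonic Gaussian states?*, arXiv:2603.18136 (2026).

[3] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1** (1995), 59–79.

[4] M. Guţă and C. Butucea, *Quantum U-statistics*, J. Math. Phys. **51** (2010), 102202.

[5] M. Marcus, *The permanent analogue of the Hadamard determinant theorem*, Bull. Amer. Math. Soc. **69** (1963), 494–496.

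[6] K. K. Sabapathy and A. Winter, *Bosonic data hiding: power of linear vs non-linear optics*, arXiv:2102.01622 (2021).

[7] S. Schubr, *Exact low-brightness minimax risk for quartic Gaussian energy*, Luminary Oddities (November 1, 2026).

[8] S. Schubr, *Optimal unbiased Gaussian quantum estimation and the cost of unknown squeezing*, author-published edition 1, Luminary Oddities (2026).

[9] F. W. Sun, Z. Y. Ou and G. C. Guo, *Projection measurement of the maximally entangled N-photon state for a demonstration of the N-photon de Broglie wavelength*, Phys. Rev. A **73** (2006), 023808.

[10] M. C. Tichy, M. Tiersch, F. de Melo, F. Mintert and A. Buchleitner, *Zero-transmission law for multiport beam splitters*, Phys. Rev. Lett. **104** (2010), 220405.

[11] Y. Wang and S. Zhou, *Limitations of Gaussian measurements in quantum imaging*, arXiv:2503.06363 (2025).
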